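# You Can Always Follow the Leader, If You May Sort the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-Leader (FTL) can have constant regret on a sequence of losses and linear regret on a permutation of that sequence. We ask how much regret remains when the rounds come in the most favourable order, and we answer this exactly in terms of the dimension of the data. If the loss vectors have range $\sigma$ and affine dimension $d$, then some order gives FTL regret at most $(d+1)\sigma$, for any number of rounds and experts. The factor $d+1$ is optimal.

A good order is found by sorting the rounds along a random direction. The proof controls the regret through the divergence of a continuous vector field on the space of directions.

The same sorting bounds the cumulative mixability gap of Hedge at every learning rate, and it gives AdaHedge and FlipFlop regret that does not grow with time. We also show that any data for $K$ experts can be ordered with at most $K(K-1)$ leader changes, and that with a reordering buffer of size $b$ the worst-case regret of FTL over $T$ rounds is of order $\sigma dT/b$.

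## 1. Introduction

De Rooij, Van Erven, Grünwald and Koolen (2014) measure how easy a data set is by the regret of Follow-the-Leader, and their FlipFlop algorithm matches that regret up to a constant factor. Their first two experiments are a worst case and a best case for FTL, with regrets of about $500$ and $1/2$. Yet the two data sets have 998 of their 1000 loss vectors in common. What separates them is the order.

We ask whether this is always so. Can the losses themselves be hard for FTL, or can every data set be rearranged into an easy one? Below we make the question precise, state the answer, and compare it with earlier work.

### 1.1 Overview

A data set consists of loss vectors $\ell_1,\dots,\ell_T\in\mathbb R^K$ for $K\ge2$ experts. An *order* is a permutation $\pi$ of $[T]=\{1,\dots,T\}$. We write $\ell_{(t)}=\ell_{\pi(t)}$ for the vector presented in round $t$, and put $L_t=\ell_{(1)}+\dots+\ell_{(t)}$ and $L_t^*=\min_kL_{t,k}$. A learner that plays probability vectors $w_t$ has regret
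$$\mathcal R=\sum_{t=1}^Tw_t\cdot\ell_{(t)}-L_T^*.$$
FTL takes $w_t$ uniform on the minimisers of $L_{t-1}$. Our object of study is
$$\mathcal R^{\rm best}=\min_\pi\mathcal R^{\rm ftl}(\pi).$$

We use two parameters of the data. The *range* is $\sigma=\max_i(\max_k\ell_{i,k}-\min_k\ell_{i,k})$. Let $x_i$ be $\ell_i$ with its mean subtracted from every coordinate. The *dimension* $d$ is that of the affine hull of $x_1,\dots,x_T$. Neither parameter changes when the losses in a round are translated. We always have $d\le K-1$, and $d$ is at most the rank of the loss matrix. For linear losses on $\mathbb R^n$ we have $d\le n$, however many actions there are.

The regret of FTL is a sum of nonnegative terms, so an order cannot make up for bad rounds with lucky ones. The obvious ways of choosing an order do not get far. On equally many copies of $(1,0)$ and $(0,1)$, a random shuffle leaves regret of order $\sqrt T$. Keeping the partial sums balanced is worse: it produces the alternating sequence, on which the regret is linear. Grouping the rounds by how they rank the experts gives a bound free of $T$, but that bound exceeds $K!\,\sigma$.

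Our main result is
$$\mathcal R^{\rm best}\le(d+1)\,\sigma. \tag{1}$$
For every $d$ and every $T\ge d+1$, no smaller factor is possible (Corollary 6 and Theorem 9). With only $d+1$ rounds, the bound holds trivially in every order. So in the worst case, an arbitrarily long data set in its best order is exactly as hard as one with $d+1$ rounds.

To obtain (1), we draw a random vector $\xi$ and sort the rounds by $\xi\cdot\ell_i$. We call this a *sweep*. The sweep is not tailored to FTL. We show that on swept data, *any* strategy that ignores the order of the past gains at most $(d+1)\sigma$ in expectation from being updated one round early (Theorem 5).

Whoever chooses the order must see the losses. Thus (1) is a statement about where the difficulty of data resides, and not a new prediction strategy.

### 1.2 Related Work

FlipFlop competes with the actual regret of FTL on each sequence. Banerjee, Bhatt and Yu (2024) obtain a better competitive ratio, and Koolen, Van Erven and Grünwald (2014) compete with a range of finite learning rates as well. Huang et al. (2017) give conditions, such as curvature of the action set, under which FTL has small regret. In all of this work the order is given. Guzmán, Mehta and Mortazavi (2021) study best cases, but they minimise the regret over all loss sequences rather than over rearrangements of a given one.

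Uniformly random orders are analysed by Garber, Korcia and Levy (2020) and by Sherman, Koren and Mansour (2021). Favourable orders have been studied for mistake bounds in realisable classification (Goldman and Sloan, 1994; Ben-David, Kushilevitz and Mansour, 1997). There the order is chosen without knowing the labels, and the learner is designed along with it. We have not found $\mathcal R^{\rm best}$ in the literature.

The closest relative of (1) is the Steinitz lemma. Vectors of norm at most one in $\mathbb R^d$ that sum to zero can be ordered so that every partial sum has norm at most $d$ (Grinberg and Sevast'yanov, 1980). Such balanced orders help stochastic gradient descent (Lu, Guo and De Sa, 2022), but as we saw they can be the worst ones for FTL.

Several of our tools are borrowed. Lemma 1 is the be-the-leader argument of Kalai and Vempala (2005). The vector field in Lemma 3 is essentially the Lovász (1983) extension of a strategy. Integration by parts against a noise density is standard in the analysis of perturbed leaders (Abernethy et al., 2014), where the noise acts on the learner and not on the order. Densities of the form $e^{-\|\xi\|}$, for a norm fitted to the problem, were used by Hardt and Talwar (2010).

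### 1.3 Outline

Section 2 introduces and analyses the sweep, and Section 3 proves the matching lower bound. Section 4 treats leader changes, limited reordering, and data of high dimension. Section 5 discusses what remains open.

## 2. Sweeping

We first bound the regret in a fixed order by a quantity that makes sense for a large class of strategies. We then compute the average of that quantity over sweeps.

### 2.1 Basic Analysis for a Fixed Order

An *order-blind strategy* is any map $f$ from subsets of $[T]$ to probability vectors. It may depend on the data set in an arbitrary way. Given an order, let $S_t=\{\pi(1),\dots,\pi(t)\}$ and $w_t=f(S_{t-1})$ for $t=1,\dots,T+1$. The *lookahead gap* is the loss that would be saved by playing the next round's weights:
$$g_t=(w_t-w_{t+1})\cdot\ell_{(t)}=(w_t-w_{t+1})\cdot x_{(t)},\qquad G=\sum_{t=1}^Tg_t.$$

Hedge with a constant learning rate $\eta$ plays $w_{t,k}\propto e^{-\eta L_{t-1,k}}$, so it is order-blind. FTL is the case $\eta=\infty$. Following De Rooij et al. (2014), we define the *mix loss* $m_t=-\frac1\eta\ln(w_t\cdot e^{-\eta\ell_{(t)}})$, which becomes $L_t^*-L_{t-1}^*$ for $\eta=\infty$. The *mixability gap* is $\delta_t=w_t\cdot\ell_{(t)}-m_t$, and $\Delta=\sum_t\delta_t$. The mix losses telescope to at most $L_T^*+(\ln K)/\eta$, so
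$$\mathcal R^{(\eta)}\le\Delta^{(\eta)}+\frac{\ln K}\eta,\qquad \mathcal R^{\rm ftl}=\Delta^{(\infty)}. \tag{2}$$

**Lemma 1.** *For every $\eta\in(0,\infty]$ we have $0\le\delta_t\le g_t$. For FTL this holds however ties are broken.*

*Proof.* The claim is that $w_{t+1}\cdot\ell_{(t)}\le m_t\le w_t\cdot\ell_{(t)}$. For finite $\eta$, the update rule gives
$$\tfrac1\eta\ln\big(w_{t+1}\cdot e^{\eta\ell_{(t)}}\big)=m_t=-\tfrac1\eta\ln\big(w_t\cdot e^{-\eta\ell_{(t)}}\big),$$
and both inequalities follow from Jensen's. For FTL, the upper bound follows from $w_t\cdot L_{t-1}=L_{t-1}^*$ and $w_t\cdot L_t\ge L_t^*$. The lower bound follows from $w_{t+1}\cdot L_t=L_t^*$ and $w_{t+1}\cdot L_{t-1}\ge L_{t-1}^*$. ∎

### 2.2 Sweep Analysis

Let $E$ be the span of the differences $x_i-x_j$, so that $\dim E=d$. The *width* of the data in direction $\xi\in E$ is
$$N(\xi)=\max_i\xi\cdot x_i-\min_i\xi\cdot x_i.$$
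This is a norm on $E$.

**Definition 2 (Sweep).** The *sweep along $\xi$* presents the rounds in increasing order of $\xi\cdot x_i$, with ties broken by index. The *random sweep* draws $\xi\in E$ with density proportional to $e^{-N(\xi)}$.

Only the direction of $\xi$ matters, so one may equally draw $\xi$ uniformly from the polytope $\{N\le1\}$. A particular direction can fail badly. For instance, add to the alternating data a poor third expert whose loss increases slowly over time. Sorting by that loss reproduces the alternating order. We will show that such directions are rare.

Call $\xi$ *generic* if $\xi\cdot x_i\ne\xi\cdot x_j$ whenever $x_i\ne x_j$. This excludes finitely many hyperplanes, and the sweep is constant near each generic $\xi$. Write $G(\xi)$ for the cumulative lookahead gap of $f$ under the sweep along $\xi$.

Now think of $\xi\cdot x_i$ as the time at which round $i$ arrives, and integrate the learner's weights from the first arrival to the last:
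$$V(\xi)=\int_{\min_i\xi\cdot x_i}^{\max_i\xi\cdot x_i}f\big(\{i:\xi\cdot x_i\le s\}\big)\,ds.$$
The order jumps as $\xi$ moves, but $V$ does not. When two rounds trade places, only the weights held between their arrivals change, and at that moment those weights are held for zero time.

The next two lemmas hold for arbitrary vectors $x_i\in\mathbb R^n$, any map $f$ into $\mathbb R^n$, and any subspace $E$ containing the differences $x_i-x_j$, with $g_t=(w_t-w_{t+1})\cdot x_{(t)}$. We use this freedom in Section 4.3. Let $P$ be the orthogonal projection onto $E$. Gradients and divergences are taken within $E$.

**Lemma 3 (The Lookahead Gap Is a Divergence).**

1. *The map $V$ is Lipschitz.*
2. *We have $V(\xi)=N(\xi)\,\bar w(\xi)$, where $\bar w(\xi)$ is a convex combination of values of $f$.*
3. *For generic $\xi$,*
$$G(\xi)=f(\emptyset)\cdot x_{(1)}-f([T])\cdot x_{(T)}+\operatorname{div}(PV)(\xi).$$

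*Proof.* Extend the integrand by zero outside the interval of integration. It is then a bounded function of the set $\{i:\xi\cdot x_i\le s\}$. If every $\xi\cdot x_i$ moves by at most $\varepsilon$, this set changes only for $s$ in a set of measure at most $T\varepsilon$. This proves the first claim. The second holds because the interval has length $N(\xi)$.

For the third, note that the integrand equals $w_{t+1}$ between arrivals $t$ and $t+1$. Hence
$$V(\xi)=\sum_{t=1}^{T-1}\big(\xi\cdot(x_{(t+1)}-x_{(t)})\big)\,w_{t+1}.$$
Near a generic point, all $x_{(t)}$ and $w_t$ are constant. For $y\in E$, the linear map $\xi\mapsto(\xi\cdot y)Pw$ on $E$ has trace $y\cdot Pw=y\cdot w$. Therefore
$$\operatorname{div}(PV)=\sum_{t=1}^{T-1}w_{t+1}\cdot(x_{(t+1)}-x_{(t)}).$$
On the other hand, summation by parts gives
$$G=w_1\cdot x_{(1)}-w_{T+1}\cdot x_{(T)}+\sum_{t=1}^{T-1}w_{t+1}\cdot(x_{(t+1)}-x_{(t)}).$$
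Since $w_1=f(\emptyset)$ and $w_{T+1}=f([T])$, the claim follows. ∎

The divergence is a sum of $T-1$ terms, but the size of the field does not grow with $T$. Integration by parts turns this into a bound on the average.

**Lemma 4.** *Let $\xi\in E$ have density proportional to $e^{-U}$, where $U$ is a norm on $E$ or $U(\xi)=\frac12\|\xi\|_2^2$. Then*
$$\mathbb E[G]=\big(f(\emptyset)-f([T])\big)\cdot\mathbb E[x_{(1)}]+\mathbb E\big[N(\xi)\,\bar w(\xi)\cdot\nabla U(\xi)\big].$$

*Proof.* Let $Y:E\to E$ be Lipschitz. Then $e^{-U}Y$ is Lipschitz, and both it and its derivatives decay exponentially. Integrating along coordinate lines shows that $\int_E\operatorname{div}(e^{-U}Y)=0$. By the product rule,
$$\mathbb E[\operatorname{div}Y]=\mathbb E[Y\cdot\nabla U]. \tag{3}$$
Apply this to $Y=PV$, and note that $PV\cdot\nabla U=V\cdot\nabla U$ because $\nabla U\in E$.

Replacing a generic $\xi$ by $-\xi$ exchanges the vectors $x_{(1)}$ and $x_{(T)}$. The density is symmetric, so $\mathbb E[x_{(T)}]=\mathbb E[x_{(1)}]$. Taking expectations in Lemma 3 completes the proof. ∎

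**Theorem 5 (Main Theorem).** *Under the random sweep, every order-blind strategy satisfies*
$$\big|\mathbb E[G]\big|\le(d+1)\,\sigma.$$

*Proof.* For any probability vectors $w,w'$ and any $i$,
$$|(w-w')\cdot x_i|\le\sigma. \tag{4}$$
If $d=0$, all $x_i$ coincide, so $G=(f(\emptyset)-f([T]))\cdot x_1$ and we are done.

Otherwise we apply Lemma 4 with $U=N$. By (4), its first term is at most $\sigma$ in absolute value. In the second term, $\nabla N(\xi)=x_{(T)}-x_{(1)}$ for generic $\xi$, and this vector changes sign when $\xi$ does. By symmetry, the second term therefore equals
$$\tfrac12\,\mathbb E\Big[N(\xi)\,\big(\bar w(\xi)-\bar w(-\xi)\big)\cdot\big(x_{(T)}-x_{(1)}\big)\Big].$$
Two applications of (4) bound its absolute value by $\sigma\,\mathbb E[N(\xi)]$. Finally, $N(\xi)=\xi\cdot\nabla N(\xi)$, so (3) with $Y(\xi)=\xi$ gives $\mathbb E[N(\xi)]=d$. ∎

We can now read off bounds for specific algorithms. For FlipFlop we use the guarantee $\mathcal R^{\rm ff}\le5.64\,\mathcal R^{\rm ftl}+4.64\,\sigma$, which De Rooij et al. (2014) prove for every sequence under their recommended parameters.

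**Corollary 6.** *Under the random sweep, $\mathbb E[\Delta^{(\eta)}]\le(d+1)\sigma$ for every $\eta\in(0,\infty]$. Consequently*
$$\mathbb E[\mathcal R^{\rm ftl}]\le(d+1)\sigma,\qquad \mathbb E[\mathcal R^{(\eta)}]\le(d+1)\sigma+\frac{\ln K}\eta,\qquad \mathbb E[\mathcal R^{\rm ff}]\le(5.64\,d+10.28)\sigma.$$
*In particular, $\mathcal R^{\rm best}\le(d+1)\sigma\le K\sigma$.*

*Proof.* Combine Theorem 5 with Lemma 1 and (2). ∎

The usual bound on the cumulative mixability gap is $\eta\sigma^2T/8$, which is what forces the learning rate down. On swept data both $\eta$ and $T$ disappear from the bound.

AdaHedge sets $\eta_t=(\ln K)/\Delta_{t-1}$, where $\Delta_{t-1}$ is its own cumulative mixability gap so far. It is not order-blind, so Theorem 5 does not apply to it directly. However, for its learning rate to fall past a given value, Hedge at that value must have a large lookahead gap. This leads to the following result, proved in Appendix A.

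**Theorem 7.** *Under the random sweep, with probability at least $3/4$, the regret of AdaHedge is at most $120\,(d+1)\,\sigma\ln K$.*

## 3. Data That Are Hard in Every Order

To match (1), we construct data on which each new kind of loss vector hits the current leader, whichever kind comes next.

Let $\mathcal F$ be a family of subsets of $[n]$, and let $0=s_0<s_1<\dots<s_h=n$ be the sizes of its members. We call $\mathcal F$ *graded of height $h$* if, whenever $A\in\mathcal F$ has size $s_j$ and $i\in A$, the set $A\setminus\{i\}$ contains a member of size $s_{j-1}$.

**Lemma 8.** *Let $\mathcal F$ be graded of height $h$, let $T\ge n$, and let $\varepsilon>0$. There are data with $|\mathcal F|$ experts, $T$ rounds, losses in $[0,1]$ and at most $n$ distinct loss vectors, for which $\mathcal R^{\rm best}\ge h-1-\varepsilon$. This bound survives adding copies of one of the experts, and with enough copies it improves to $h-\varepsilon$.*

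*Proof.* The experts are the members of $\mathcal F$. Choose distinct numbers $c_A\in[0,1]$ with $c_A<c_B$ whenever $|A|>|B|$, and let $0<\beta<1/(T+1)$. In a round of *type* $i\in[n]$, expert $A$ has loss
$$(1-\beta)\,\mathbf 1\{i\in A\}+\beta c_A.$$
Take any $T$ rounds in which every type occurs, and fix any order.

Call an expert *untouched* if it contains none of the types seen so far. After $t\ge1$ rounds, an untouched expert $A$ has loss $\beta tc_A<1-\beta$, while every other expert has loss at least $1-\beta$. The leader is therefore unique. It is the untouched expert with the smallest $c_A$, and it has the largest size among the untouched experts.

It follows that the leader changes only in a round whose type it contains. In such a round FTL loses at least $1-\beta$. Because $\mathcal F$ is graded, the size of the leader then drops by at most one step in the list $s_h,\dots,s_0$. After round 1 the leader has size $s_{h-1}$, and after round $T$ it is the empty set. So FTL loses at least $(h-1)(1-\beta)$ in rounds $2,\dots,T$, whereas the empty set loses at most $\beta T$ in total.

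Copies of the expert $[n]$ are touched in round 1 and never lead again. With enough copies, the uniform weights of round 1 incur loss at least $1-2\beta$. Both claims follow by taking $\beta$ small. ∎

**Theorem 9.** *Let $d\ge0$ and $T\ge d+1$. Over all data sets with $T$ rounds, dimension at most $d$, range at most $\sigma$ and any number of experts,*
$$\sup\mathcal R^{\rm best}=(d+1)\,\sigma.$$

*Proof.* The upper bound is Corollary 6. The family of all subsets of $[d+1]$ is graded of height $d+1$, and data with $d+1$ distinct loss vectors have dimension at most $d$. Apply Lemma 8 and scale the losses by $\sigma$. ∎

## 4. Variations on the Sweep

The strategy in Theorem 5 need not be related to the vectors that are being sorted. We now exploit this, and then change the distribution of the direction.

### 4.1 Leader Changes

De Rooij et al. (2014) also propose the number of leader changes as a measure of difficulty. It ignores the size of the losses, so a regret bound does not control it. Let $k_t$ be the minimiser of $L_t$ with the smallest index, and let $C$ be the number of rounds with $k_t\ne k_{t-1}$.

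**Theorem 10.** *Every data set for $K$ experts has an order with $C\le K(K-1)$. There are data sets of dimension at most one on which every order has $C\ge\lfloor(K-1)/2\rfloor$.*

*Proof.* Replace the losses in each round by their ranks,
$$\rho_{i,k}=\#\{j:\ell_{i,j}<\ell_{i,k}\}.$$
The vectors $\rho_i$ have range and dimension at most $K-1$. We sweep the ranks, but let $f(S)$ put all its weight on the first leader under the *original* losses in $S$. Theorem 5 gives
$$\mathbb E\sum_{t=1}^T\big(\rho_{(t),k_{t-1}}-\rho_{(t),k_t}\big)\le K(K-1).$$
If $k_t\ne k_{t-1}$, then $k_t$ has a strictly smaller loss than $k_{t-1}$ in round $t$, so the summand is at least one. Otherwise it is zero. Hence $\mathbb E[C]\le K(K-1)$.

For the lower bound we may assume that $K=2m+1$, since duplicating an expert changes nothing. Take an even $T>2m^2+m$ and outcomes $y_i=\pm1$ that sum to zero. Give expert $j\in\{-m,\dots,m\}$ the loss $(y_i-j/T)^2$. If the first $t$ outcomes presented sum to $Y_t$, then the leader is the $j$ closest to $TY_t/t$. For $t\ge T-m$ we have $|Y_t|\le m$, and so
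$$|TY_t/t-Y_t|\le m^2/(T-m)<\tfrac12.$$
The leader is then $Y_t$ itself, which changes in each of the last $m$ rounds. ∎

The count used by De Rooij et al. includes the first round, and every round in which one of several tied leaders falls behind. The latter rounds are changes for the tie-breaking rule that prefers that expert. The random order above does not depend on the rule, so summing over $K$ rules bounds their count by $K^2(K-1)+1$ in expectation.

### 4.2 Sorting with a Buffer

Suppose the rounds arrive in their original order at a scheduler that can store only $b$ of them, and that passes them to the learner one at a time. Its output satisfies $\pi(t)\le t+b-1$ for all $t$. We call such orders *$b$-feasible*.

**Theorem 11.** *A scheduler that sweeps each consecutive block of $b$ rounds achieves*
$$\mathbb E[\mathcal R^{\rm ftl}]\le(d+1)\,\sigma\,\lceil T/b\rceil.$$
*Conversely, for $1\le d\le b$ there is a sequence of range $1$ and dimension at most $d$ on which every $b$-feasible order has $\mathcal R^{\rm ftl}\ge\frac d4\lfloor T/(18b)\rfloor$.*

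*Proof.* For a subset $S$ of a block, let $f(S)$ be the FTL weights after all earlier blocks and $S$. Apply Theorem 5 to each block, add up the lookahead gaps, and use Lemma 1.

For the converse, let the experts be the vectors $k\in\{-1,1\}^d$. A round with coordinate $j$ and sign $s$ gives expert $k$ the loss $(1+sk_j)/2$. Let $D_j$ be the sum of the signs presented so far in coordinate $j$, so that $L_t^*=(t-\sum_j|D_j|)/2$. A round in coordinate $j$ adds $1/2$ to the FTL regret if it starts with $D_j=0$, and adds nothing otherwise.

Put $a=\lceil8b/d\rceil$, so that $ad\le9b$. The input makes $a$ passes over the $d$ coordinates with sign $+$. It then alternates between $2a$ passes with sign $-$ and $2a$ passes with sign $+$. In the input order, at time $t_q=(2q-1)ad$, every $D_j$ equals $(-1)^{q-1}a$.

The first $t$ rounds of a $b$-feasible order form a subset of $[t+b-1]$, so their symmetric difference with $[t]$ has fewer than $2b$ elements. At time $t_q$, therefore, all but at most $2b/a\le d/4$ of the $D_j$ are nonzero with sign $(-1)^{q-1}$. It follows that at least $d/2$ coordinates leave zero between times $t_{q-1}$ and $t_q$, where $t_0=0$. Each such interval costs at least $d/4$, and $t_q\le T$ for all $q\le T/(18b)$. ∎

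For comparison, shuffling each block leaves regret of order $T/\sqrt b$ on the alternating data.

### 4.3 Data of High Dimension

Large dimension is harmless if the losses are inner products of short vectors. In that case the direction can be drawn without looking at the data.

**Theorem 12.** *Suppose $\ell_{i,k}=u_i\cdot v_k$ for vectors in $\mathbb R^n$ with $\|u_i\|_2\le A$ and $\|v_k\|_2\le B$. Sort the rounds by $\xi\cdot u_i$, where $\xi$ is standard Gaussian. Then, for any $n$,*
$$\mathbb E[\mathcal R^{\rm ftl}]\le6AB\sqrt{\ln(eT)\ln(eK)}.$$

*Proof.* Apply Lemma 4 with $E=\mathbb R^n$, the vectors $u_i$, and the map $S\mapsto\sum_kf_k(S)v_k$, where $f$ is FTL. This leaves the lookahead gap unchanged. Since $\nabla U(\xi)=\xi$, we get
$$\mathbb E[G]\le2AB+2\,\mathbb E\Big[\max_i|\xi\cdot u_i|\,\max_k|\xi\cdot v_k|\Big].$$
Centred Gaussian variables $Z_1,\dots,Z_m$ with variances at most one satisfy
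$$\mathbb E\max_iZ_i^2\le\int_0^\infty\min\{1,me^{-y/2}\}\,dy=2\ln(em).$$
By the Cauchy–Schwarz inequality, $\mathbb E[G]\le2AB+4AB\sqrt{\ln(eT)\ln(eK)}$. Lemma 1 completes the proof. ∎

For such data, sorting replaces $T$ by $\ln T$ in the familiar rate $\sqrt{T\ln K}$.

## 5. Discussion and Conclusion

In fixed dimension, any growth of the FTL regret with time is due to the order of the data. The part that no rearrangement can remove is at most $(d+1)\sigma$, and this is exact in the worst case. The first two experiments of De Rooij et al. are thus instances of a general fact: every data set that is hard for FTL is a permutation of one whose regret is within this bound.

### 5.1 Open Question: Dependence on the Number of Experts

Theorem 9 uses exponentially many experts. If only $K$ is given, we have not determined the worst case of $\mathcal R^{\rm best}$. Corollary 6 bounds it by $K\sigma$. The following proposition, proved in Appendix B, records what else we know.

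**Proposition 13.**

1. *For losses in $\{0,1\}$, we have $\mathcal R^{\rm best}\le\ln K$.*
2. *For losses in $[0,1]$, $\mathcal R^{\rm best}$ can be $\Omega(\ln^2K/\ln\ln K)$.*
3. *There are data for $K$ experts and an order-blind strategy such that $G=\Omega(K\sigma)$ in every order.*

So real-valued losses are strictly harder than binary ones. By the third part, Theorem 5 is also tight in terms of $K$, up to a constant factor, and a sublinear bound for FTL would have to use more than order-blindness. We conjecture that $\mathcal R^{\rm best}/\sigma$ is at most polylogarithmic in $K$. The gap between $K$ and $K^2$ in Theorem 10 is open as well.

### 5.2 Beyond Finitely Many Experts

On a given data set, an order-blind strategy uses at most $2^T$ actions, and these may be taken as the experts. Our bounds in terms of $d$ therefore hold for FTL on any action set where the minima are attained, including all compact sets in online linear optimisation.

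Another example is the maximum likelihood plug-in code for an exponential family with $p$ parameters. This is FTL under logarithmic loss. Up to a term shared by all parameters, that loss is affine in the sufficient statistic, so $d\le p$. On i.i.d. data the regret of this code typically grows logarithmically (Grünwald and De Rooij, 2005), and this growth acts as the complexity penalty in prequential model selection. For a compact parameter set with log-likelihood ratios bounded by $\sigma$, every sample has an order in which the regret is at most $(p+1)\sigma$. The growth of the penalty thus depends on the order in which the sample is read.

## Appendix A. Proof of Theorem 7

We use the following facts from De Rooij et al. (2014).

- The AdaHedge weights are invariant under rescaling of the losses and under translation within each round. We may therefore assume that $\sigma=1$ and that all losses lie in $[0,1]$.
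- The AdaHedge regret is at most $2\Delta_T$, and $0\le\delta_t\le1$.
- Let $v_t$ be the variance of $\ell_{(t),k}$ for $k\sim w_t$. Then $\delta_t\le v_t(e^{\eta_t}-\eta_t-1)/\eta_t$, which is at most $(e-2)\eta_tv_t$ when $\eta_t\le1$.

Put $n=d+1$, $\gamma=1/(60n)$ and $\theta=1+1/\ln K\le2.45$. A superscript $\gamma$ refers to Hedge with constant learning rate $\gamma$, run on the same order. Like Koolen, Van Erven and Grünwald (2014), we compare learning rates that differ by a factor of at most $\theta$.

Consider a round with $r=\eta_t/\gamma\in[1,\theta]$. Jensen's inequality gives $\sum_j(w^\gamma_{t,j})^r\ge K^{1-r}$, so
$$w_{t,k}=\frac{(w^\gamma_{t,k})^r}{\sum_j(w^\gamma_{t,j})^r}\le K^{r-1}w^\gamma_{t,k}\le e\,w^\gamma_{t,k}.$$
A variance is the least mean squared distance to a constant, so $v_t\le e\,v_t^\gamma$.

Next, let $q_s$ be the distribution proportional to $w^\gamma_{t,k}e^{-s\ell_{(t),k}}$. It runs from $w_t^\gamma$ at $s=0$ to $w_{t+1}^\gamma$ at $s=\gamma$, and it satisfies $q_s\ge e^{-s}w_t^\gamma$ coordinatewise. The derivative of $q_s\cdot\ell_{(t)}$ is minus the variance under $q_s$, and that variance is at least $e^{-s}v_t^\gamma$. Integrating gives
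$$g_t^\gamma\ge(1-e^{-\gamma})v_t^\gamma\ge0.99\,\gamma v_t^\gamma.$$
Together these bounds show that
$$\delta_t\le(e-2)\,\theta\gamma\,e\,v_t^\gamma\le5g_t^\gamma\qquad\text{whenever }\eta_t\in[\gamma,\theta\gamma].$$

This condition on $\eta_t$ says that $\Delta_{t-1}$ lies in the interval $I=[(\ln K)/(\theta\gamma),(\ln K)/\gamma]$, whose length is $1/(\theta\gamma)\ge24n$. Suppose that $\Delta_T>(\ln K)/\gamma$. Then $\Delta_t$ crosses $I$ in steps of at most one, so the rounds with $\Delta_{t-1}\in I$ have total mixability gap at least $24n-1\ge23n$. All $g_t^\gamma$ are nonnegative, and therefore $G^\gamma\ge23n/5>4n$.

By Theorem 5 and Markov's inequality, this has probability at most $1/4$. Otherwise the regret is at most $2(\ln K)/\gamma=120\,n\ln K$. ∎

## Appendix B. Proof of Proposition 13

*Part 1.* Let $k^*$ be a best expert, and present first the rounds in which it has loss zero. During these rounds, the leaders are the experts with no loss so far. If their number falls from $n$ to $n'$, FTL loses $1-n'/n\le\ln(n/n')$. These losses sum to at most $\ln K$. In every later round $k^*$ loses one, and FTL cannot lose more.

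*Part 2.* Identify $[n]$ with the leaves of a complete $r$-ary tree of depth $m$. For each internal node and each set of its children, put the set of leaves below those children in $\mathcal F$. Then $|\mathcal F|\le r^m2^r$. The nonzero sizes are $r^m$ and the numbers $ar^j$ with $1\le a<r$ and $0\le j<m$.

A member with more than one leaf is a union of between $2$ and $r$ sibling subtrees. Removing the subtree that contains a given leaf yields a member of the next smaller size. A singleton reduces to the empty set. So $\mathcal F$ is graded of height $m(r-1)+1$.

For large $K$, choose $r=\lfloor\frac12\log_2K\rfloor$ and $m=\lfloor r/\log_2r\rfloor$. Then $|\mathcal F|\le4^r\le K$, and Lemma 8 gives the claim.

*Part 3.* We may assume that $K=2n$. By Hoeffding's inequality and a union bound, there are $T=\lfloor e^{n/16}\rfloor$ vectors $y_i\in\{-1,1\}^n$ such that the unit vectors $u_i=y_i/\sqrt n$ satisfy $|u_i\cdot u_j|\le1/2$ for $i\ne j$. Let $\ell_i=(y_i,-y_i)$, so that $\sigma=2$.

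Let $z(S)$ be the unit vector in the direction of $\sum_{i\in S}u_i$, chosen arbitrarily if this sum is zero. Since $\|z(S)\|_1\le\sqrt n$, there is a probability vector $f(S)$ whose first half minus its second half equals $-z(S)/\sqrt n$. Then $f(S)\cdot\ell_i=-z(S)\cdot u_i$.

Fix any order. Write $z_t=z(S_t)$ and $\sum_{i\in S_t}u_i=r_tz_t$, where $0\le r_t\le t$. Let $\varphi_t$ be the angle between $z_{t-1}$ and $z_t$. As $u_{(t)}=r_tz_t-r_{t-1}z_{t-1}$,
$$g_t=(z_t-z_{t-1})\cdot u_{(t)}=(r_t+r_{t-1})(1-\cos\varphi_t)\ge\tfrac12(r_t+r_{t-1})\sin^2\varphi_t.$$
The distances of $u_{(t)}$ and $u_{(t+1)}$ from the line spanned by $z_t$ are $r_{t-1}\sin\varphi_t$ and $r_{t+1}\sin\varphi_{t+1}$. Their squares sum to
$$2-(u_{(t)}\cdot z_t)^2-(u_{(t+1)}\cdot z_t)^2\ge1-|u_{(t)}\cdot u_{(t+1)}|\ge\tfrac12.$$
It follows that $g_t+g_{t+1}\ge1/(4(t+1))$. Summing over $t<T$ gives $G\ge(\ln T-1)/8=\Omega(K)$. ∎
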